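\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{exap}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\eps}{\varepsilon}

\title{From Targets to Lotteries: Robust Screening without Calibration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent\textbf{Problem definition:} A seller who distrusts a reference valuation distribution must choose a Wasserstein radius under robust optimization (RO), or a revenue target under robust satisficing (RS). Ma, Lu, and Long showed that these two parameters index the same mechanisms. We ask what she loses by choosing neither and using one mechanism for all radii.
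\textbf{Methodology/results:} We give an integral test that determines, within a factor $e$ for every reference, which curves of worst-case revenue against radius can be guaranteed. The test is exact for a point mass, and we prove that the point mass is the hardest reference. This yields sharp constants. An explicit lottery over RS mechanisms honors all RS guarantees of fragility at least $k$ within the factor $(1+k)\ln(1+1/k)$. For valuations in $[0,1]$, another lottery comes within $e^{1-e}\approx0.179$ of the RO optimum at every radius. Over the radii at which the RO optimum is at least $\eps$, the best competitive ratio is $\ln\ln(1/\eps)+O(1)$ for every fixed reference, while the best single target has ratio $\Theta(\ln(1/\eps))$. The doubly logarithmic upper bound extends to any number of items and additive buyers.
\textbf{Managerial implications:} A seller who does not know how accurate her reference is should randomize the fragility. The distribution from which she draws it can be fixed before she sees the reference.
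\end{abstract}

\section{Introduction}

In robust screening, a seller offers one product to a buyer whose valuation distribution she knows only approximately. Robust optimization (RO) maximizes her worst-case revenue over a Wasserstein ball around a reference distribution. The radius of this ball is hard to choose, since it measures the error of the seller's own best estimate. \citet{MLL} therefore study robust satisficing (RS), in which the seller names a revenue target and minimizes the \emph{fragility}, the rate at which revenue may fall below the target as the true distribution moves away from the reference. They also prove an equivalence theorem: the RS mechanism for a given target is the RO mechanism for a corresponding radius.

By this equivalence, a seller who names a target has still chosen a radius, and she may have chosen badly. An ambitious target concentrates prices near the monopoly price and guarantees nothing when the reference is far off. A modest target spreads prices widely and forgoes revenue when the reference is accurate. This paper asks whether the choice can be avoided. Is there one mechanism whose guarantee is close to the RO optimum at every radius simultaneously, and how close can it be?

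Prior-free pricing gives a first answer. With valuations in $[0,1]$, the mechanism of \citet{BS} comes within $1/e\approx0.368$ of the RO optimum at every radius. The mechanism of \citet{EM} comes within a factor $1+\ln(1/\eps)$ wherever that optimum is at least $\eps$. Both ignore the reference. We show that the best single RS target also loses a factor of order $\ln(1/\eps)$, and that drawing the target at random reduces the loss exponentially.

Our first contribution describes what one mechanism can guarantee. We attach a linear cost to each convex curve of revenue against radius. Every curve of cost at most $1$ is guaranteed by a lottery over RS mechanisms, and no mechanism guarantees a curve of cost above $e$. Thus any mechanism can be replaced by such a lottery at a loss of at most a factor $e$ at every radius. No regularity of the reference is needed.

Our second contribution identifies the hardest reference. When radii are labeled by their fragilities, any profile of competitive ratios that is achievable for a point mass is achievable for every reference, by the same lottery over fragilities.

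Our third contribution is the resulting price of not calibrating. We obtain the sharp factor $(1+k)\ln(1+1/k)$, the sharp regret $e^{1-e}$, and a necessary and sufficient condition for guaranteeing a given convex function of the RO optimum. We also show that an iterated logarithm is unavoidable for every reference.

Finally, we prove an upper bound of the same order for several items and additive buyers. It does not depend on how many there are, and it does not require knowing the form of the optimal mechanisms.

Section~\ref{sec:lit} discusses earlier work and Section~\ref{sec:model} sets up the model. Section~\ref{sec:lot} studies lotteries over RS mechanisms, Section~\ref{sec:price} computes the price of not calibrating, and Section~\ref{sec:con} concludes. The appendix contains the proofs.

\section{Literature Review}\label{sec:lit}

Three lines of research are relevant.

First, Wasserstein-robust screening with a given radius was solved by \citet{LLY} and \citet{CHW}. \citet{MLL} solve the corresponding problem in the RS framework of \citet{LSZ}. Their mechanisms are our building blocks. When the reference is a point mass, the ball is a lower bound on the mean, and the RO optimum is the mean-constrained guarantee of \citet{Car}; see also \citet{Du}. For several goods, \citet{HN} bound the change in optimal revenue in terms of Wasserstein distance. We keep the robust optimum of this literature as the benchmark, but withhold the radius from the seller.

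Second, several frameworks evaluate a decision on many uncertainty sets at once \citep{BBB,CG}. The closest is that of \citet{KvP}. They compare a decision, at every radius, with the robust optimum for that radius, and they observe that under convexity a satisficing solution is a robust solution for some radius. Our regret criterion is their adversarial regret with a constant rate function, and our ratio criterion is its multiplicative counterpart. They develop general reformulations and algorithms. Our contribution is to determine the achievable performance in screening, with explicit mechanisms and matching lower bounds.

Third, a pricing rule is often asked to serve several purposes. \citet{ABB} seek one mechanism for three robustness criteria on a fixed ambiguity set. \citet{Feng} trades off Kolmogorov and Wasserstein regret at given radii. The bounds of \citet{BS} and \citet{EM} are optimal against a seller who knows the true distribution, a stronger benchmark than ours. Closest in spirit to our integral test is the work of \citet{SSPS} on point predictions of an optimal price, where a guarantee curve consumes part of a unit pricing budget. Here the prediction is a whole distribution. The adversary must keep its demand curve monotone, which is the main obstacle to a converse for general references.

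\medskip\noindent\textbf{Notation conventions:} We write $x^+=\max\{x,0\}$, $\one(\cdot)$ for an indicator, $\delta_x$ for the unit mass at $x$, and $|\nu|$ for the total mass of a measure $\nu$. The tail of a distribution $P$ is $\bar P(x)=P(\tilde v\ge x)$. The logarithmic length of $A\subseteq(0,\infty)$ is $\lambda(A)=\int_A\mathrm{d}x/x$. Monotonicity is weak unless stated otherwise.

\section{Model Setup: Guarantee Curves}\label{sec:model}

A risk-neutral buyer has a private valuation $\tilde v\in[0,1]$. By the characterization of \citet{Mye}, the payments of any incentive compatible and individually rational mechanism are pointwise at most those of a randomized price. We therefore identify a mechanism with a payment rule
\[
m(v)=\int p\,\one(v\ge p)\dd q(p),
\]
where $q$ is a measure on $(0,1]$ with $|q|\le1$. With the remaining probability no offer is made.

The reference $P_0$ is any distribution on $[0,1]$ with mean $\mu_0>0$. Its revenue function is $R(x)=x\bar P_0(x)$, with maximum $\Pi_0$. The type-1 Wasserstein distance is $d(P,P_0)=\int_0^1|\bar P-\bar P_0|\dd x$, which equals the least expected displacement in a coupling of $P$ and $P_0$.

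\medskip\noindent\textbf{Guarantee Curves.} The guarantee of $m$ and the RO optimum at radius $r\ge0$ are
\[
G_m(r)=\inf_{P:\,d(P,P_0)\le r}\E_P[m(\tilde v)],\qquad \Pi(r)=\sup_mG_m(r).
\]
The RS problem with target $\tau$ minimizes the fragility $k$ subject to $G_m(r)\ge\tau-kr$ for all $r$.

A \emph{curve} is a convex decreasing function $\gamma:[0,\infty)\to[0,\infty)$ with $\gamma(\mu_0)=0$. Each $G_m$ is a curve, because $d(\cdot,P_0)$ is convex and $d(\delta_0,P_0)=\mu_0$. Hence $\Pi$ is a curve too. We call $\gamma$ \emph{attainable} if a single mechanism satisfies $G_m\ge\gamma$ at every radius.

\medskip\noindent\textbf{RS Mechanisms.} Let $\pi$ be the decreasing rearrangement of $R$ with respect to logarithmic length. For $t\ge0$, set
\[
\pi(t)=\inf\{y>0:\lambda\{R>y\}\le t\},\qquad F(t)=\int_0^t\pi(s)\dd s,\qquad r_t=F(t)-t\pi(t).
\]
Lowering a price never lowers demand, and this limits how fast $\pi$ can fall.

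\begin{lem}[Decay of the Rearranged Revenue]\label{lem:decay}
The function $e^t\pi(t)$ is increasing, equals $\Pi_0$ at $t=0$, and never exceeds $1$. The maps $t\mapsto F(t)$ and $t\mapsto r_t$ are continuous and increasing from $[0,\infty)$ onto $[0,\mu_0)$, and $F$ is strictly increasing.
\end{lem}

For $t>0$, choose $A_t$ with $\{R>\pi(t)\}\subseteq A_t\subseteq\{R\ge\pi(t)\}$ and $\lambda(A_t)=t$. Ties are broken in favor of lower prices, so these sets are nested. Let $m_t$ draw its price from $A_t$ with density $1/(tx)$, and let $m_0$ post a maximizer of $R$. We call $t$ the \emph{width} of $m_t$. Define
\[
\gamma_t(r)=\frac{(F(t)-r)^+}{t}\quad(t>0),\qquad \gamma_0(r)=\Pi_0\one(r=0).
\]
The next lemma puts the solutions of \citet{CHW} and \citet{MLL} in this notation. We include a short proof that covers arbitrary level sets.

\begin{lem}[Optimal RO and RS Mechanisms]\label{lem:rs}
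For all $t\ge0$, we have $G_{m_t}\ge\gamma_t$ and $\Pi(r_t)=\gamma_t(r_t)=\pi(t)$. If $r_t>0$, then $m_t$ solves the RS problem with target $F(t)/t$, and its fragility is $1/t$.
\end{lem}

Thus width is the reciprocal of fragility, and the RS guarantees $\gamma_t$ are the tangent lines of $\Pi$, cut off at zero. The function $z(t)=(1+t)e^{-t}$, which decreases from $1$ to $0$, will appear throughout.

\begin{exap}[Point-Mass and Uniform References]\label{ex:refs}
For $P_0=\delta_1$, we have $\pi(t)=e^{-t}$, $F(t)=1-e^{-t}$, and $r_t=1-z(t)$. Moreover $m_t(v)=\gamma_t(1-v)$ and $G_{m_t}=\gamma_t$. For the uniform reference, $A_t$ is the interval from $1/(1+e^t)$ to $e^t/(1+e^t)$, with $\pi(t)=e^t/(1+e^t)^2$ and $F(t)=\frac12\tanh(t/2)$.
\end{exap}

\section{Lotteries over Satisficing Mechanisms}\label{sec:lot}

For a measure $\nu$ on widths, write $\gamma_\nu=\int\gamma_t\dd\nu(t)$. If $|\nu|\le1$, we call $\nu$ a \emph{lottery}. The seller draws $t$ from $\nu$ and runs $m_t$, which gives the mechanism $m_\nu=\int m_t\dd\nu(t)$. By Lemma~\ref{lem:rs}, $G_{m_\nu}\ge\gamma_\nu$. We first compare lotteries with arbitrary mechanisms, and then compare different references.

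\subsection{Attainable Guarantee Curves}

Define the \emph{cost} of a curve by
\[
\C(\gamma)=\int_0^\infty\frac{\gamma(D(y))}{y^2}\dd y,\qquad\text{where}\quad D(y)=\int_{\{R>y\}}\bar P_0(x)\dd x.
\]
The cost is linear and monotone in $\gamma$. It measures how much probability a lottery must spend to certify the curve.

\begin{thm}[Attainability Test]\label{thm:test}
Let $P_0$ be any reference and $\gamma$ any curve.
\begin{enumerate}
\item[(i)] We have $\C(\gamma_\nu)=|\nu|$ for every $\nu$. If $\C(\gamma)\le1$, then $\gamma=\gamma_\nu$ for a lottery $\nu$, so $\gamma$ is attainable.
\item[(ii)] If $\gamma$ is attainable, then $\C(\gamma)\le e$. Consequently, for every mechanism $m$ there is a lottery $\nu$ with $G_{m_\nu}(r)\ge G_m(r)/e$ for all $r$.
\item[(iii)] If $R$ is increasing on $[0,1]$, as it is for $P_0=\delta_1$, then $\gamma$ is attainable if and only if $\C(\gamma)\le1$.
\end{enumerate}
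\end{thm}

The quantity $D(y)$ is the distance an adversary would spend to erase demand at exactly those prices that earn more than $y$. When $R$ is increasing, it can do so by truncating valuations, which proves (iii). For other references the erased demand curve need not be monotone, so this move is unavailable. Part (ii) shows that the seller gains at most a constant factor from this restriction. Its proof smooths the payment rule and bounds the logarithmic length of the prices across which the adversary moves buyers.

Some factor above $1$ is needed in (ii). For the uniform reference, the price $1/2$ guarantees $\frac12(\frac12-\sqrt{2r})^+$. The range $y\ge1/4$ contributes $1$ to the cost of this curve, and values of $y$ just below $1/4$ contribute a further positive amount.

\subsection{The Hardest Reference Distribution}

Suppose the seller uses width $t$ when the true radius calls for width $\ell$. Her loss can be bounded without knowing the reference. Define
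\[
K(t,\ell)=\frac{(1+\ell-e^{\ell-t})^+}{t}\quad(t>0),\qquad K(0,\ell)=\one(\ell=0).
\]

\begin{thm}[The Point Mass Is Hardest]\label{thm:hard}
For every reference and all $t,\ell\ge0$,
\begin{equation}\label{eq:kernel}
\gamma_t(r_\ell)\ge K(t,\ell)\,\Pi(r_\ell),
\end{equation}
with equality when $P_0=\delta_1$. Moreover, let $\beta:[0,\infty)\to[0,1]$, and suppose that for $P_0=\delta_1$ some mechanism satisfies $G_m(r_\ell)\ge\beta(\ell)\Pi(r_\ell)$ for all $\ell$. Then there is one lottery $\nu$ such that $m_\nu$ satisfies these inequalities for every reference.
\end{thm}

The prices in $A_t$, the radius $r_t$, and the target $F(t)/t$ all depend on the reference, but the lottery does not. Radius, target, and fragility are interchangeable once the reference is fixed. Theorem~\ref{thm:hard} gives a reason to prefer fragility when the same policy must serve many markets.

\section{The Price of Not Calibrating}\label{sec:price}

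We now derive the optimal constants, compare lotteries with single targets, and extend the analysis beyond one item.

\subsection{Sharp Ratio and Regret}

Let $\theta(s)=s-\ln(1+s)$. For $b>0$, let $\nu_b$ be the image under $\theta$ of the measure $\theta(s)s^{-2}\dd s$ on $(0,b)$. We complete it with one atom in two ways:
\[
\nu_b^{\rm rat}=\nu_b+\delta_b,\qquad \nu_b^{\rm reg}=\nu_b+\frac{\theta(b)}{b}\,\delta_{\theta(b)}.
\]
The first measure serves a seller who considers every fragility above some level $k$ plausible and wants to honor all the corresponding RS guarantees.

\begin{thm}[All Targets at Once]\label{thm:ratio}
Let $k>0$, $b=1/k$, and
\[
\Gamma(k)=(1+k)\ln(1+1/k).
\]
Then $\nu=\nu_b^{\rm rat}/\Gamma(k)$ is a lottery, and for every reference
\[
G_{m_\nu}(r)\ge\frac{\gamma_t(r)}{\Gamma(k)}\qquad\text{for all }t\in[0,b]\text{ and }r\ge0.
\]
In particular, $G_{m_\nu}\ge\Pi/\Gamma(k)$ on $[0,r_b]$. For $P_0=\delta_1$, no mechanism satisfies the displayed inequalities with a smaller constant.
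\end{thm}

\begin{exap}[Lottery, Single Target, and Posted Price]
Let $P_0=\delta_1$. To honor $\gamma_b$ within any finite factor, a single RS mechanism needs width at least $b$, and a posted price must be at most $e^{-b}$. At $r=0$ they then lose factors of at least $b/(1-e^{-b})$ and $e^b$, respectively. Table~\ref{tab} shows that the lottery gains little over a single target when the range of fragilities is narrow, and much more when it is wide.
\end{exap}

\begin{table}[ht]
\centering
\caption{Factor Lost in Honoring All RS Guarantees of Fragility at Least $k$ ($P_0=\delta_1$)}\label{tab}
\medskip
\begin{tabular}{lccccc}
\toprule
$k$ & $1$ & $0.5$ & $0.2$ & $0.1$ & $0.05$\\
\midrule
Posted price (at least) & $2.72$ & $7.39$ & $148$ & $2.2\times10^4$ & $4.9\times10^8$\\
Single RS mechanism (at least) & $1.58$ & $2.31$ & $5.03$ & $10.0$ & $20.0$\\
Optimal lottery & $1.39$ & $1.65$ & $2.15$ & $2.64$ & $3.20$\\
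\bottomrule
\end{tabular}
\end{table}

The second measure serves a seller who will not restrict the radius at all.

\begin{thm}[All Radii at Once]\label{thm:regret}
Let $\phi:[0,1]\to[0,\infty)$ be continuous and convex, with $\phi(0)=0$. The curve $\phi\circ\Pi$ is attainable for every reference if and only if
\begin{equation}\label{eq:int}
\int_0^1\frac{\phi'(y)}{y\ln(e/y)}\dd y\le1.
\end{equation}
The condition is already necessary for $P_0=\delta_1$. In particular, the lottery $\nu=\nu_{e-1}^{\rm reg}$ satisfies
\[
\Pi(r)-G_{m_\nu}(r)\le e^{1-e}\qquad\text{for every reference and every }r\ge0,
\]
and for $P_0=\delta_1$ no mechanism has smaller maximum regret.
\end{thm}

The choice $\phi'(y)=(1+\ln\ln(e/y))^{-2}$ meets \eqref{eq:int} with equality. So one mechanism, with no parameter to set, secures a share of the RO optimum that decays only like $(\ln\ln(1/\Pi))^{-2}$ as $\Pi\downarrow0$. With exponent $-1$ in place of $-2$, the integral diverges.

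\begin{exap}[The Regret-Optimal Price]
For $P_0=\delta_1$, the lottery $\nu_{e-1}^{\rm reg}$ has payment rule $m(v)=(\Pi(1-v)-e^{1-e})^+$. Its slope at $v=z(\ell)$ is $1/\ell$ for $0<\ell<e-1$, so it offers the price $z(\ell)$ with probability $\mathrm{d}\ell/(1+\ell)$. Equivalently, the seller posts
\[
\tilde p=\exp(1+U-e^U),\qquad U\text{ uniform on }[0,1].
\]
The minimax-regret price of \citet{BS} is $\exp(-U)$.
\end{exap}

\subsection{Lotteries vs Single Targets}

The lower bounds so far use a point mass. We next show that the iterated logarithm appears for every reference. Define
\[
\Lambda(\eps)=\inf_m\ \sup_{r:\,\Pi(r)\ge\eps}\frac{\Pi(r)}{G_m(r)}.
\]
Let $\Lambda_{RS}(\eps)$ and $\Lambda_{PP}(\eps)$ be the same quantity with the infimum restricted to the mechanisms $m_t$ and to deterministic posted prices, respectively.

\begin{thm}[Rates for Every Reference]\label{thm:rates}
Fix any reference and define $\ell_0\ge0$ by $z(\ell_0)=\mu_0$. For $0<\eps<e^{-\ell_0}$ and $b=\ln(1/\eps)$,
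\begin{equation}\label{eq:rates}
\ln\frac{1+b}{1+\ell_0}\ \le\ \Lambda(\eps)\ \le\ \Bigl(1+\frac1b\Bigr)\ln(1+b).
\end{equation}
Furthermore, $\Lambda_{PP}(\eps)\ge\Pi_0\mu_0/(\eps\ln(e/\eps))$, and $\Lambda_{RS}(\eps)=(\Pi_0/\mu_0+o(1))\ln(1/\eps)$ as $\eps\downarrow0$.
\end{thm}

Hence $\Lambda(\eps)=\ln\ln(1/\eps)+O(1)$ for each reference, and the supremum over references is $\ln\ln(1/\eps)+o(1)$. Randomizing the price reduces the loss from nearly $1/\eps$ or more to order $\ln(1/\eps)$. Choosing the price distribution through a random target reduces it further, to $\ln\ln(1/\eps)$. By Lemma~\ref{lem:rs}, the statement about a single target applies equally to a single RO radius.

\subsection{Several Items and Buyers}

Consider $N$ buyers with additive valuations for $n$ items. Buyer $i$ values item $j$ at $v_{ij}\in[0,w_j]$, where $w_j>0$ and $\sum_jw_j=1$. Let $d$ be the type-1 Wasserstein distance for the norm
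\[
\|v\|=\sum_j\max_i|v_{ij}|.
\]
This is the $\ell_1$ norm when there is one buyer, and in general $\|v\|$ is the efficient surplus at the profile $v$. The reference may be arbitrarily correlated, and we set $\mu_0=\E_{P_0}\|\tilde v\|>0$.

Mechanisms are measurable and have nonnegative payments. They are dominant-strategy incentive compatible and individually rational at every profile, in expectation over their own randomization. With $m(v)$ denoting total expected payment, $G_m$, $\Pi$, and $\Lambda$ are defined as before.

\begin{thm}[A Dimension-Free Bound]\label{thm:multi}
For all $N$ and $n$, every reference, and $0<\eps<\Pi(0)$,
\[
\Lambda(\eps)\le1+\ln\ln(e/\eps).
\]
If only one of the buyers ever has a positive value under $P_0$, in particular if $N=1$, then the lower bound in \eqref{eq:rates} also holds for $\eps<e^{-\ell_0}$.
\end{thm}

The proof considers the share $\Pi(r)/(\mu_0-r)$ of guaranteed surplus that a calibrated seller extracts. This share lies between $1/\ln(e/\eps)$ and $1$. We hedge over it in the way that \citet{EM} hedge over an unknown valuation, at a cost logarithmic in its range.

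\section{Concluding Remarks}\label{sec:con}

A revenue target selects one tangent line of the robust optimum, and a single tangent is a poor substitute for the whole curve when the accuracy of the reference is very uncertain. Lotteries over RS mechanisms repair this. They are within a factor $e$ of every mechanism at every radius, and they attain the optimal worst-case ratio and regret.

For a manager, the results bound the value of calibration. Learning the exact radius improves the guarantee by at most the factor $\Gamma(k)$, which is below $2.7$ as long as the appropriate fragility is at least $0.1$. This constant is a worst case over references. For a particular market, Theorem~\ref{thm:test} can be used to tailor the lottery.

Two constants remain open. We do not know the best constant in Theorem~\ref{thm:test}(ii), which lies in $(1,e]$. For several items, our bounds on the worst-case competitive ratio differ by an additive $1$.

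\newpage
\appendix
\setcounter{equation}{0}\renewcommand{\theequation}{A-\arabic{equation}}
\setcounter{lem}{0}\renewcommand{\thelem}{A-\arabic{lem}}

\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:decay}}

Write $L(y)=\lambda\{R>y\}$. Since $R(x)\le x$, we have $L(e^{-t})\le t$, and hence $\pi(t)\le e^{-t}$. Since $\bar P_0$ is decreasing,
\begin{equation}\label{eq:star}
R(x)\ge(x/x')R(x')\qquad\text{for }0<x\le x'\le1.
\end{equation}
Taking $x'$ to be a maximizer of $R$ shows that $L(y)>0$ for $y<\Pi_0$. Thus $\pi(0)=\Pi_0$.

Let $0<y<y'<\Pi_0$ and $u=\inf\{x:R(x)>y'\}$, so that $u\ge y'>0$. By \eqref{eq:star}, $R(x)\ge xy'/u$ for $x<u$. The set $\{R>y\}$ therefore contains both $\{R>y'\}$ and the disjoint interval $(uy/y',u)$. It follows that
\[
L(y)\ge L(y')+\ln(y'/y).
\]
Now let $s<t$. If $\pi(t)<y<y'<\pi(s)$, then $L(y)\le t$ and $L(y')>s$, so $\ln(y'/y)\le t-s$. This gives $\pi(s)\le e^{t-s}\pi(t)$, which also holds trivially if $\pi(s)=\pi(t)$.

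Thus $\pi$ is decreasing while $e^t\pi(t)$ is increasing, so $\pi$ is positive and continuous. The functions $\pi$ and $R$ are equimeasurable, which gives $F(\infty)=\int R\dd\lambda=\mu_0$ and
\begin{equation}\label{eq:rt}
r_t=\int_0^\infty(\pi(s)-\pi(t))^+\dd s=\int(R-\pi(t))^+\dd\lambda.
\end{equation}
The remaining claims follow from these identities and $t\pi(t)\to0$. \qed

\subsection{Proof of Lemma~\ref{lem:rs}}

The case $t=0$ is immediate, so let $t>0$. The set $A_t$ exists because $\lambda\{R>\pi(t)\}\le t\le\lambda\{R\ge\pi(t)\}$ and $\lambda$ has no atoms. For any $A\subseteq(0,1]$ with $\lambda(A)=t$, identity \eqref{eq:rt} gives
\begin{equation}\label{eq:bath}
\int_A\bar P_0\dd x=\int_AR\dd\lambda\le t\pi(t)+r_t=F(t),
\end{equation}
with equality for $A=A_t$. For any $P$, we obtain
\[
\E_P[m_t]=\frac1t\int_{A_t}\bar P\dd x\ge\frac{F(t)-d(P,P_0)}{t}.
\]
Payments are nonnegative, so $G_{m_t}\ge\gamma_t$.

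The distribution with tail $\min\{\bar P_0(x),\pi(t)/x\}$ is at distance $r_t$ from $P_0$, and no price earns more than $\pi(t)$ against it. Hence $\Pi(r_t)\le\pi(t)=\gamma_t(r_t)\le\Pi(r_t)$. Finally, a fragility $k$ that is feasible for the target $F(t)/t$ must satisfy $F(t)/t-kr_t\le\Pi(r_t)=(F(t)-r_t)/t$. If $r_t>0$, this forces $k\ge1/t$. \qed

\subsection{Proof of Theorem~\ref{thm:test}}

\noindent\textbf{Part (i).} For $t>0$ and $y>0$,
\[
(F(t)-D(y))^+=\int_{A_t}R\,\one(R\le y)\dd\lambda.
\]
Indeed, if $y\ge\pi(t)$, then $\{R>y\}\subseteq A_t$. If $y<\pi(t)$, then $A_t\subseteq\{R>y\}$ and both sides vanish. Integrating against $y^{-2}\dd y$ gives $\lambda(A_t)=t$, so $\C(\gamma_t)=1$. Also $\C(\gamma_0)=1$, since $D(y)=0$ exactly when $y\ge\Pi_0$. By Tonelli's theorem, $\C(\gamma_\nu)=|\nu|$.

Every curve has the representation
\[
\gamma(r)=a\,\one(r=0)+\int_{(0,\mu_0]}(s-r)^+\dd\sigma(s),
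\]
where $a=\gamma(0)-\gamma(0+)\ge0$ and $\sigma$ is its second-derivative measure on $(0,\infty)$. The curve $(\mu_0-r)^+$ dominates $t\gamma_t$ for every $t$, so its cost is infinite. If $\C(\gamma)\le1$, then $\sigma$ has no atom at $\mu_0$. Substituting $s=F(t)$, which Lemma~\ref{lem:decay} permits, and using $(F(t)-r)^+=t\gamma_t(r)$, we obtain $\gamma=\gamma_\nu$ for a measure $\nu$ with $\nu(\{0\})=a/\Pi_0$. Its mass is $\C(\gamma)\le1$.

\medskip\noindent\textbf{Part (ii).} Let $m$ have price measure $q$. We show that $\C(G_m)\le e$. The argument uses a one-sided maximal function, as in the rising sun argument of \citet{Rie}, together with the usual dual form of a Wasserstein worst case \citep{MEK}. We prove what we need of both.

\smallskip\noindent\emph{Step 1: Smoothing one price.} Define
\[
\omega(x)=\begin{cases}0,&0\le x\le1/e,\\ 1+ex\ln x,&1/e\le x\le1,\\ 1,&x\ge1,\end{cases}
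\qquad h(x)=\sup_{0\le a<x}\frac{\omega(x)-\omega(a)}{x-a}.
\]
The function $\omega$ is increasing, $e$-Lipschitz, and convex on $[0,1]$. In particular $0\le h\le e$.

Fix $k\in(0,e)$. The slope of $\omega$ equals $k$ at $a_k=e^{k/e-1}$, so $h\le k$ on $(0,a_k]$. The tangent at $a_k$ is $T(x)=1-ea_k+kx$, which reaches $1$ at $b_k=ea_k/k$. Convexity gives $T\le\omega$ on $[0,1]$, so $b_k\ge1$. Therefore $\omega-T$ is nonnegative on $[0,b_k]$ and decreases from zero on $[b_k,\infty)$. For $x\ge b_k$ and $a<x$, it follows that $(\omega-T)(x)\le(\omega-T)(a)$, that is, $h(x)\le k$. Hence $\{h>k\}\subseteq(a_k,b_k)$, and
\begin{equation}\label{eq:h}
\int_0^\infty h\dd\lambda=\int_0^e\lambda\{h>k\}\dd k\le\int_0^e\ln(e/k)\dd k=e.
\end{equation}

\smallskip\noindent\emph{Step 2: Smoothing the mechanism.} Put
\[
\hat m(v)=\int p\,\omega(v/p)\dd q(p),\qquad H(x)=\int h(x/p)\dd q(p).
\]
The function $\hat m$ serves only as an upper bound and need not be a feasible payment rule. It is $e$-Lipschitz, with $\hat m\ge m$ and $\hat m(0)=0$, and
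\begin{equation}\label{eq:H}
\hat m(x)-\hat m(a)\le H(x)(x-a)\qquad\text{for }0\le a<x\le1.
\end{equation}
For $k>0$, let $O_k=\{x\in(0,1]:H(x)>k\}$ and $t_k=\lambda(O_k)$. Since $\lambda$ is invariant under scaling, \eqref{eq:h} gives
\begin{equation}\label{eq:tk}
\int_0^\infty t_k\dd k=\int_0^1H\dd\lambda\le e.
\end{equation}
As $t_k$ is decreasing in $k$, each $t_k$ is finite.

\smallskip\noindent\emph{Step 3: Bounding the adversary's transport.} For $k\ge0$, let $\xi_k(v)$ be the largest minimizer of $\hat m(a)-ka$ over $a\in[0,v]$. It is increasing in $v$, hence measurable. Define
\[
c_k=\E_{P_0}[\tilde v-\xi_k(\tilde v)],\qquad
\rho(k)=\E_{P_0}\Bigl[\min_{0\le a\le\tilde v}\{\hat m(a)+k(\tilde v-a)\}\Bigr]=\E_{P_0}[\hat m(\xi_k(\tilde v))]+kc_k.
\]
The function $\rho$ is concave and $1$-Lipschitz, with $\rho(0)=0$, and $c_k$ is a supergradient at $k$. Thus $\rho(k)=\int_0^kc_j\dd j$.

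Let $k>0$. If $\xi_k(v)<x\le v$, then $\hat m(x)-\hat m(\xi_k(v))>k(x-\xi_k(v))$, because $\xi_k(v)$ is the largest minimizer. By \eqref{eq:H}, $x\in O_k$. So $v-\xi_k(v)$ is at most the Lebesgue measure of $O_k\cap(0,v]$. Taking expectations and using \eqref{eq:bath},
\begin{equation}\label{eq:ck}
c_k\le\int_{O_k}\bar P_0\dd x\le F(t_k).
\end{equation}

\smallskip\noindent\emph{Step 4: Bounding the curve.} Let $\hat G(r)=\inf_{d(P,P_0)\le r}\E_P[\hat m]$. This function is convex, decreasing, and at least $G_m$. At any $r>0$ it has a subgradient $-k\le0$. The law of $\xi_k(\tilde v)$ is within distance $c_k$ of $P_0$, so
\[
\hat G(r)+kr\le\hat G(c_k)+kc_k\le\rho(k).
\]
At $r=0$, the bound $\hat G(0)\le\rho(k)$ holds with $k=e$, since $\hat m$ is $e$-Lipschitz. In both cases \eqref{eq:ck} gives
\[
G_m(r)\le\int_0^k(c_j-r)\dd j\le\int_0^\infty(F(t_j)-r)^+\dd j=\int_0^\infty t_j\,\gamma_{t_j}(r)\dd j.
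\]
By part (i) and \eqref{eq:tk}, $\C(G_m)\le e$. Monotonicity of $\C$ extends this bound to every attainable curve. Applying part (i) to $G_m/e$ gives the required lottery.

\medskip\noindent\textbf{Part (iii).} If $R$ is increasing, its left-continuity gives $\{R\le y\}=[0,a_y]$ for some $a_y\le1$. The law of $\min\{\tilde v,a_y\}$ has tail $\bar P_0\one(R\le y)$ and lies at distance $D(y)$ from $P_0$. Hence
\[
G_m(D(y))\le\int R(p)\,\one(R(p)\le y)\dd q(p).
\]
Integrating against $y^{-2}\dd y$ gives $\C(G_m)\le|q|\le1$. The other direction is part (i). \qed

\subsection{Proof of Theorem~\ref{thm:hard}}

Inequality \eqref{eq:kernel} is immediate for $t=0$. By Lemma~\ref{lem:decay}, $\pi(s)\ge e^{\ell-s}\pi(\ell)$ for $s\ge\ell$, and the reverse inequality holds for $s\le\ell$. For either order of $t$ and $\ell$, we therefore have
\[
F(t)-r_\ell=\ell\pi(\ell)+\int_\ell^t\pi(s)\dd s\ge\pi(\ell)\bigl(\ell+1-e^{\ell-t}\bigr).
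\]
Taking positive parts and using $\Pi(r_\ell)=\pi(\ell)$ proves \eqref{eq:kernel}. Equality holds when $\pi(s)=e^{-s}$.

Now let $m$ achieve $\beta$ for $P_0=\delta_1$. By Theorem~\ref{thm:test}(iii) and (i), $G_m=\gamma_\nu$ for a lottery $\nu$. The equality case gives $\int K(t,\ell)\dd\nu(t)\ge\beta(\ell)$ for all $\ell$. For any other reference, integrate \eqref{eq:kernel} against the same $\nu$. \qed

\subsection{Proof of Theorem~\ref{thm:ratio}}

We first record the identities behind both constructions.

\begin{lem}\label{lem:id}
For $b>0$, we have $|\nu_b^{\rm rat}|=(1+1/b)\ln(1+b)$ and $|\nu_b^{\rm reg}|=\ln(1+b)$. Moreover,
\[
\int K(t,\ell)\dd\nu_b^{\rm rat}(t)=\begin{cases}1,&\ell\le b,\\ K(b,\ell),&\ell\ge b,\end{cases}
\qquad
\int K(t,\ell)\dd\nu_b^{\rm reg}(t)=(1-e^{\ell-b})^+.
\]
\end{lem}

\begin{proof}
Since $\theta'(s)=s/(1+s)$, integration by parts gives $|\nu_b|=\ln(1+b)-\theta(b)/b$. Both masses follow. Since $e^{-\theta(s)}=z(s)$,
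\[
\theta(s)K(\theta(s),\ell)=e^\ell\,(z(\ell)-z(s))^+.
\]
This vanishes for $s\le\ell$, which settles the case $\ell\ge b$. For $\ell\le b$, integrate by parts using $z'(s)=-se^{-s}$:
\[
\int K(t,\ell)\dd\nu_b(t)=e^\ell\int_\ell^b\frac{z(\ell)-z(s)}{s^2}\dd s=1-e^{\ell-b}-\frac{e^\ell(z(\ell)-z(b))}{b}.
\]
The atom of $\nu_b^{\rm reg}$ cancels the last term. The atom of $\nu_b^{\rm rat}$ adds $K(b,\ell)=e^\ell(z(\ell)-e^{-b})/b$, and the total is then $1$ because $z(b)-e^{-b}=be^{-b}$.
\end{proof}

By Lemma~\ref{lem:id}, $|\nu_b^{\rm rat}|=\Gamma(k)$. Let $B=\gamma_{\nu_b^{\rm rat}}$ and fix $t\le b$. Every $r\le r_b$ equals $r_\ell$ for some $\ell\le b$. So \eqref{eq:kernel} and Lemma~\ref{lem:id} give $B\ge\Pi\ge\gamma_t$ on $[0,r_b]$. For $r\ge r_b$, we have $B(r)\ge\gamma_b(r)\ge\gamma_t(r)$, since $\gamma_t(r_b)\le\Pi(r_b)=\gamma_b(r_b)$ and $\gamma_t$ falls at least as steeply as $\gamma_b$ until it reaches zero. This proves the guarantee.

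For $P_0=\delta_1$, equality in \eqref{eq:kernel} shows that $B=\Pi$ on $[0,r_b]$ and $B=\gamma_b$ beyond. Thus $B=\sup_{t\le b}\gamma_t$. If $cG_m\ge\gamma_t$ for all $t\le b$, then $B/c$ is attainable. Theorem~\ref{thm:test}(iii) gives $c\ge\C(B)=\Gamma(k)$. \qed

\subsection{Proof of Theorem~\ref{thm:regret}}

Let $c\in(0,1)$ and $b=\ln(1/c)$. By \eqref{eq:kernel}, Lemma~\ref{lem:id}, and $e^\ell\pi(\ell)\le1$,
\[
\gamma_{\nu_b^{\rm reg}}(r_\ell)\ge\pi(\ell)(1-ce^\ell)^+\ge(\pi(\ell)-c)^+.
\]
The radii $r_\ell$ cover $[0,\mu_0)$, and all curves vanish from $\mu_0$ on. Hence
\begin{equation}\label{eq:hinge}
\gamma_{\nu_b^{\rm reg}}\ge(\Pi-c)^+,\qquad|\nu_b^{\rm reg}|=\ln\ln(e/c),
\end{equation}
and the inequality is an equality for $P_0=\delta_1$.

Write $\phi(y)=\int_{[0,1)}(y-c)^+\dd\sigma(c)$ for a nonnegative measure $\sigma$. By Tonelli's theorem, the integral in \eqref{eq:int} equals
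\[
I=\int_{[0,1)}\ln\ln(e/c)\dd\sigma(c),
\]
where the integrand is infinite at $c=0$. If $I\le1$, then $\sigma$ has no atom at $0$, and $\nu=\int\nu_{\ln(1/c)}^{\rm reg}\dd\sigma(c)$ is a lottery. By \eqref{eq:hinge}, $\gamma_\nu\ge\phi\circ\Pi$ for every reference.

Conversely, let $P_0=\delta_1$. Then $\C((\Pi-c)^+)=\ln\ln(e/c)$ for $c\in(0,1)$, and $\C(\Pi)=\infty$ by monotonicity. So $\C(\phi\circ\Pi)=I$, and attainability requires $I\le1$ by Theorem~\ref{thm:test}(iii).

Finally, since $G_m\ge0$, a mechanism has regret at most $c$ exactly when $G_m\ge(\Pi-c)^+$. The condition $\ln\ln(e/c)\le1$ is equivalent to $c\ge e^{1-e}$, and equality corresponds to $b=e-1$. \qed

\subsection{Proof of Theorem~\ref{thm:rates}}

\noindent\emph{Upper bound on $\Lambda$.} If $\Pi(r)\ge\eps$, then $r=r_\ell$ for some $\ell$ with $\eps\le\pi(\ell)\le e^{-\ell}$. So $\ell\le b$ and $r\le r_b$. Apply Theorem~\ref{thm:ratio} with $k=1/b$.

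\smallskip\noindent\emph{Lower bound on $\Lambda$.} We use two facts. First, for $\ell>0$, a log-uniform price on $[e^{-\ell},1]$ collects $(v-e^{-\ell})^+/\ell$ from valuation $v$. Every distribution within distance $r$ of $P_0$ has mean at least $\mu_0-r$, so
\begin{equation}\label{eq:mean}
\Pi(r)\ge\frac{\mu_0-r-e^{-\ell}}{\ell}.
\end{equation}
In particular, $\Pi(\mu_0-z(\ell))\ge e^{-\ell}$ for $\ell\ge\ell_0$. (If $\ell_0=0$, the case $\ell=0$ follows by setting $r=0$ and letting $\ell\downarrow0$ in \eqref{eq:mean}.) Second, the function $g(a)=\E_{P_0}[m(a\tilde v)]$ satisfies
\begin{equation}\label{eq:ray}
g(1)+\int_0^1\frac{g(a)}{a^2}\dd a\le\mu_0.
\end{equation}
Indeed, for a posted price $p>0$ we have $m(v)+\int_0^1m(av)a^{-2}\dd a=v\,\one(v\ge p)$, and we average over $p$ and $v$.

Suppose that $cG_m\ge\Pi$ wherever $\Pi\ge\eps$. The law of $a\tilde v$ is within distance $(1-a)\mu_0$ of $P_0$. Hence
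\begin{equation}\label{eq:g}
c\,g(z(\ell)/\mu_0)\ge e^{-\ell}\qquad\text{for }\ell_0\le\ell\le b.
\end{equation}
Substitute $a=z(\ell)/\mu_0$ in \eqref{eq:ray} and divide by $\mu_0=z(\ell_0)$ to get
\[
c\ge\frac1{1+\ell_0}+\int_{\ell_0}^b\frac{\ell}{(1+\ell)^2}\dd\ell=\ln\frac{1+b}{1+\ell_0}+\frac1{1+b}.
\]

\smallskip\noindent\emph{Posted prices and single targets.} By \eqref{eq:g} at $\ell=b$, a mechanism with a finite ratio must sometimes offer a price of at most $z(b)/\mu_0=\eps\ln(e/\eps)/\mu_0$. The radius $r=0$ enters the supremum, because $\Pi_0\ge e^{-\ell_0}>\eps$. A posted price earns no more than the price itself, which gives the bound on $\Lambda_{PP}$.

Every price $x$ used by $m_t$ satisfies $x\ge R(x)\ge\pi(t)\ge\Pi_0e^{-t}$. A finite ratio therefore requires
\[
t\ge b-\ln(1+b)+\ln(\Pi_0\mu_0).
\]
At $r=0$, the ratio of $m_t$ is $t\Pi_0/F(t)\ge t\Pi_0/\mu_0$. Thus $\Lambda_{RS}(\eps)\ge(\Pi_0/\mu_0-o(1))\,b$.

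For the reverse inequality, let $c=b\Pi_0/F(b)\ge1$. On $[0,r_b]$, the function $c\gamma_b$ is affine and is at least $\Pi$ at both endpoints. Since $\Pi$ is convex, $c\gamma_b\ge\Pi$ on the whole interval. So $\Lambda_{RS}(\eps)\le b\Pi_0/F(b)$, and $F(b)\to\mu_0$. \qed

\subsection{Proof of Theorem~\ref{thm:multi}}

Individual rationality gives $0\le m(v)\le\|v\|$, and $d(\delta_0,P_0)=\mu_0$. So $G_m$ and $\Pi$ are again curves, and $\Pi(0)\le\mu_0$. For any curve $\gamma$, convexity implies that $\gamma(r)/(\mu_0-r)$ is decreasing on $[0,\mu_0)$. In particular, $\eta(r)=\Pi(r)/(\mu_0-r)$ is decreasing and at most $1$.

Sell each item $j$ by a second-price auction with reserve $w_j\tilde p$, where $\tilde p$ is log-uniform on $[e^{-\ell},1]$. The expected payment is at least $(\|v\|-e^{-\ell})/\ell$. Since $\E_P\|\tilde v\|\ge\mu_0-d(P,P_0)$, inequality \eqref{eq:mean} continues to hold. Let $b=\ln(1/\eps)$. If $\Pi(r)\ge\eps$, then \eqref{eq:mean} with $\ell=b$ gives
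\[
\mu_0-r\le b\,\Pi(r)+\eps\le(1+b)\Pi(r),\qquad\text{that is,}\qquad\eta(r)\ge\frac1{1+b}.
\]

Fix an integer $J\ge1$ and $\alpha\in(0,1)$. For $j=0,\dots,J$, set
\[
\eta_j=(1+b)^{j/J-1},\qquad S_j=\{r:\Pi(r)\ge\eps,\ \eta(r)\ge\eta_j\}.
\]
These sets are nested, and $S_0=\{r:\Pi(r)\ge\eps\}$. The convex function $\Pi$ is continuous on $(0,\infty)$, so each nonempty $S_j$ is an interval $[0,s_j]$ with $s_j<\mu_0$. For each such $j$, choose a mechanism $m^j$ with $G_{m^j}(s_j)\ge\alpha\Pi(s_j)$. The monotonicity noted above gives
\[
G_{m^j}(r)\ge\alpha\eta_j(\mu_0-r)\qquad\text{for all }r\in S_j.
\]

Let $u_0=1$ and $u_j=1-\eta_{j-1}/\eta_j$ for $j\ge1$. Since $u_j\le\ln(\eta_j/\eta_{j-1})$ for $j\ge1$, these weights sum to at most $W=1+\ln(1+b)$. Let $m$ run $m^j$ with probability $u_j/W$ for each nonempty $S_j$, and make no offer otherwise. For $r\in S_0$, let $i$ be the largest index with $r\in S_i$. Then $\eta(r)\le(1+b)^{1/J}\eta_i$ and $\sum_{j\le i}u_j\eta_j=\eta_i$. Therefore
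\[
W\,G_m(r)\ge\sum_{j\le i}u_jG_{m^j}(r)\ge\alpha\eta_i(\mu_0-r)\ge\alpha(1+b)^{-1/J}\,\Pi(r).
\]
Letting $\alpha\uparrow1$ and $J\to\infty$ yields $\Lambda(\eps)\le W=1+\ln\ln(e/\eps)$.

For the lower bound, fix a profile $v\ne0$ in which only buyer $1$ has positive values. On the ray $\{av:0\le a\le1\}$, the other buyers pay nothing. Let $x_1$ be buyer $1$'s vector of allocation probabilities. The allocation $a\mapsto x_1(av)\cdot v_1/\|v\|$ and the payment $a\mapsto m(av)/\|v\|$ form an incentive compatible and individually rational single-item mechanism on $[0,1]$. Its payments are at most those of a randomized price, so
\[
m(v)+\int_0^1\frac{m(av)}{a^2}\dd a\le\|v\|.
\]
Averaging over $P_0$ gives \eqref{eq:ray}. The proof of the lower bound in Theorem~\ref{thm:rates} used only \eqref{eq:mean}, \eqref{eq:ray}, and the distance bound for the law of $a\tilde v$, all of which hold here. \qed

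\end{document}
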